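# Dynamic Exceptional Families and Finite-Dimensional Variational Inequalities over Closed Convex Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhao proved that a variational inequality with a continuous mapping on a polyhedral set has a solution or an exceptional family. We strengthen this alternative for every continuous mapping $F$ on every nonempty closed convex set $S\subset R^n$. If there is no solution, we find a single unbounded sequence of points $x\in S$, with directions taken from $-F(x)-N_S(x)$. It eventually satisfies every semialgebraic relation between position and velocity that holds along all non-oscillating (Hardy field) curves going to infinity. Zhao's radial family is an endpoint case of the theorem. We derive an existence condition in which a semialgebraic coercivity function may be chosen separately for each sequence. When $S$ and $F$ are also semialgebraic, the family can be replaced by a trajectory of the projected dynamical system that tends to infinity.

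## 1. INTRODUCTION

A variational inequality VI$(S,F)$ on an unbounded set may have no solution, and exceptional families describe what must then happen at infinity. They were introduced for complementarity problems by Smith [1] and by Isac, Bulavski and Kalashnikov [2]. Zhao [3, Theorem 2.1] proved the alternative "solution or exceptional family" over polyhedral sets. It was later extended to more general convex sets [4], to Hilbert and Banach spaces [5], [6], [7], and to set-valued mappings [8]. Its relation to minimal coercivity conditions is studied in [9], and the underlying homotopy principle in [10].

These extensions enlarge the class of problems, but they compare $F$ with a reference field fixed in advance, usually the radial field $x-p$. A radial family can therefore exist merely because of the choice of coordinates (see Example 3.1). A more intrinsic obstruction would be an escaping trajectory of the projected dynamical system of Dupuis and Nagurney [11]. Such a trajectory need not exist: Jones and Yorke [12] constructed a smooth vector field on $R^3$ with no zeros and with all orbits bounded.

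In this paper we show that semialgebraic conditions cannot detect this failure. If $F$ is continuous, $S\subset R^n$ is nonempty, closed and convex, and there is no solution, then one exceptional sequence obeys all the semialgebraic laws of non-oscillating motion to infinity (Theorem 2.1). Neither $F$ nor $S$ has to be semialgebraic. In particular, the directions of this sequence increase every $C^1$ semialgebraic function that dominates the norm along it. For semialgebraic data we obtain a true escaping trajectory. This also removes the genericity assumption from an index theorem of Cima and Llibre [13].

The work closest in method is [14, Theorem 8.1]. It constructs a Hardy field trajectory, with no prescribed time orientation, for polynomial systems with a radial variable over an even-dimensional sphere. It too passes through finitely many inequalities and an ordered valued differential field. Here the differential algebra is used to build a continuous reference field that does not depend on $F$ (Lemma 2.5), which is why continuity of $F$ suffices. We rely on the theory of Hardy fields of Aschenbrenner, van den Dries and van der Hoeven [15], [16], and on the selection theorem and refinement technique of [17]. Extending a derivation one element at a time follows the pattern of [18].

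## 2. DYNAMIC EXCEPTIONAL FAMILY

Throughout, $S\subset R^n$ is nonempty, closed and convex, and $F:S\to R^n$ is continuous. We write $P_S$ for the Euclidean projection, and $N_S(x)$ and $T_S(x)$ for the normal and tangent cones. A solution of VI$(S,F)$ is a point $x^*\in S$ with

$$(x-x^*)^TF(x^*)\ge 0\quad\text{for all }x\in S,\tag{2.1}$$

that is, with $-F(x^*)\in N_S(x^*)$. An exceptional family in the sense of [3] consists of points $x^\alpha\in S$ with

$$\|x^\alpha\|=\alpha,\qquad -F(x^\alpha)-\mu_\alpha x^\alpha\in N_S(x^\alpha),\qquad \mu_\alpha>0.\tag{2.2}$$

For $S=\{x:Ax\le b\}$, the normal vector is written there as $\frac12A^T\lambda^\alpha$. The projected dynamical system is

$$\dot x=\Pi(x,F(x)),\qquad \Pi(x,z)=P_{T_S(x)}(-z).\tag{2.3}$$

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. A mapping is semialgebraic if its graph is. We use the standard properties of such sets over real closed fields [19].

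A *Hardy field* is a field of germs at $+\infty$ of differentiable real functions of $\alpha$ that is closed under differentiation. We always take it to contain $R$. Each of its germs has an eventually constant sign and a limit in $[-\infty,+\infty]$. In a Hardy field,

$$g\text{ bounded},\quad \ell\to+\infty\quad\Longrightarrow\quad \frac{g'}{\ell'/\ell}\to0,\tag{2.4}$$

since any other limit would make $g$ unbounded upon integration.

**DEFINITION 2.1.** An *escape curve* is a $C^1$ curve $\xi:[a,\infty)\to R^n$ with $\|\xi(\alpha)\|=\alpha$ whose coordinate germs lie in a common Hardy field. A *law* is a semialgebraic set $\Omega\subset R^n\times R^n$ such that every escape curve satisfies $(\xi(\alpha),\xi'(\alpha))\in\Omega$ for all large $\alpha$.

Escape curves do not oscillate: given a semialgebraic set, $(\xi,\xi')$ is eventually inside it or eventually outside it. By a *gauge* we mean a $C^1$ semialgebraic function on an open subset of $R^n$.

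**LEMMA 2.1.** *A finite intersection of laws is a law. Each of the following conditions on $(x,w)$ defines a law:*

(a) *$\|x\|\ge1/\varepsilon$ and $\big\|w-x/\|x\|\big\|\le\varepsilon$, for a given $\varepsilon>0$;*

(b) *if $V$ is defined at $x$ and $V(x)\ge\|x\|$, then $\nabla V(x)^Tw>0$, for a given gauge $V$;*

(c) *if $x\in S$, then $w\perp N_S(x)$, provided that $S$ is semialgebraic.*

PROOF. The first assertion is clear. Let $\xi$ be an escape curve. Its Hardy field contains $\alpha=\xi^T\xi'$. By (2.4), $\xi'-\xi/\alpha=\alpha(\xi/\alpha)'\to0$, which gives (a).

If (b) were not eventually true, it would be eventually false. Then $V(\xi(\alpha))$ would be nonincreasing and at least $\alpha$, which is impossible.

For (c) we may assume that $\xi$ is eventually in $S$. If $\nu\in N_S(\xi(\alpha))$, then $\beta\mapsto\nu^T\xi(\beta)$ has a local maximum at $\alpha$. Hence $\nu^T\xi'(\alpha)=0$. ∎

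The next lemma is the usual homotopy argument (see [10]). Put $\Psi(x)=x-P_S(x-F(P_S(x)))$. The zeros of $\Psi$ are the solutions of VI$(S,F)$.

**LEMMA 2.2.** *Let $x^0\in S$ and $\alpha>\|x^0\|$. Let $d$ be a continuous field on the sphere $\|x\|=\alpha$ with $(x-x^0)^Td(x)>0$. Suppose that*

$$-F(x)-\mu d(x)\notin N_S(x)\quad\text{whenever }x\in S,\ \|x\|=\alpha,\ \mu\ge0.$$

*Then $\Psi$ has degree one on the ball $\|x\|<\alpha$, and so* VI$(S,F)$ *has a solution.*

PROOF. For any field $G$, the vector $x-P_S(x-G(x))$ vanishes exactly when $x\in S$ and $-G(x)\in N_S(x)$. On the sphere, deform $G$ linearly from $F\circ P_S$ to $d$, and then from $d$ to $x-x^0$. The hypothesis excludes zeros before $G$ reaches $d$. From then on $(x-x^0)^TG(x)>0$, which also excludes them. The final mapping is $x-x^0$, which has degree one. ∎

Our aim is to choose $d$ inside any given law. Fix a maximal Hardy field $K$. It is real closed, contains $\alpha$, and contains the logarithms of its positive elements. By quantifier elimination we have the following transfer principle.

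**(T)** A first-order statement about $c\in K^r$ in the language of ordered fields holds in $K$ if and only if it holds for $c(\alpha)$ in $R$ for all large $\alpha$.

Write $f^\dagger=Df/f$ for the logarithmic derivative with respect to a derivation $D$. A *pre-H-field* is an ordered differential field with a convex valuation ring $O$, with maximal ideal $\mathfrak m$, such that

$$g>O\Rightarrow Dg>0,\qquad\quad f\in O,\ 0\ne g\in\mathfrak m\Rightarrow Df\in g^\dagger\mathfrak m.\tag{2.5}$$

The field $K$ with its ring of bounded germs is an example. By [16], $K$ is H-closed, that is, a Liouville closed, $\omega$-free, newtonian H-field. By [15, Sections 10.5 and 16.2], every pre-H-field extends to an H-closed field, and the theory of H-closed fields is model complete. We use only this consequence.

**(E)** If a finite system of polynomial equations and inequalities over $K$ in $y_1,\dots,y_n$ and their derivatives has a solution in a pre-H-field extending $K$ as an ordered valued differential field, then it has a solution in $K$.

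Let $L$ be a $|K|^+$-saturated real closed extension of $K$. Thus a family of at most $|K|$ semialgebraic sets over $L$ has a common point whenever each finite subfamily has one. Define

$$K_\infty=\{\ell\in K:\ell\to+\infty\},\qquad \Phi=\{\ell'/\ell:\ell\in K_\infty\},$$

$$O=\{f\in L:|f|<\ell\text{ for all }\ell\in K_\infty\},\qquad I=\{z\in L:|z|\le\varphi\text{ for all }\varphi\in\Phi\}.$$

Then $O$ is a convex valuation ring, and $O\cap K$ is the ring of bounded germs. Let $v$ be the valuation of $O$. The elements of $\Phi$ are positive. If $\varphi=\ell'/\ell\in\Phi$, then $\Phi$ also contains $\varphi/\log\ell$ and all positive rational multiples of $\varphi$. It follows that $I$ is an $O$-module.

Consider a field $E$ with $K\subset E\subset L$ and a derivation $D:E\to L$ extending that of $K$. Call a positive $f\in E$ *regular* if $r=\max(f,1/f)$ satisfies

$$-\varphi\le r^\dagger\le\varphi\,r^{1/m}\quad\text{for all }\varphi\in\Phi\text{ and }m=1,2,\dots\tag{2.6}$$

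Call $D$ *regular* if all positive elements of $E$ are regular.

The derivation of $K$ is regular. The upper bound follows from (2.4) with $g=r^{-1/m}$. The lower bound is clear if $r$ is unbounded, and follows from (2.4) with $g=\log r$ otherwise.

**LEMMA 2.3.** *Let $y\in L^n$ and let $D:K(y)\to L$ be regular. Then $D$ extends to a subfield $E\subset L$ with $D(E)\subset E$ in such a way that $(E,D,O\cap E)$ is a pre-H-field.*

PROOF. In any field on which $D$ is defined, let $U$ be the group of units $\eta$ of $O$ with $D\eta\in I$. We begin with four observations.

(R1) For an integer $j\ne0$, a positive $f$ is regular if and only if $f^j$ is. This follows by changing $\varphi$ and $m$ in (2.6).

(R2) If $f\in O$ is regular, then $Df\in I$. Indeed, (2.6) with $m=1$ gives $Df\in I$ if $f\le1$, and $Df/f^2\in I$ if $f\ge1$.

(R3) If $f$ is regular and $\eta\in U$, then $f|\eta|$ is regular. If $f$ is a unit, this holds because $(f\eta)^\dagger\in I$ by (R2). Otherwise we may assume $f>O$, after taking inverses. Then $f|\eta|\ge f^{1/2}$ and

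$$-\varphi\le f^\dagger+\eta^\dagger\le\tfrac12\varphi f^{1/(2m)}+\tfrac12\varphi\le\varphi\,(f|\eta|)^{1/m}.$$

(R4) Let $u>0$, and suppose that all monomials $eu^j$, with $0<e\in E$ and $j$ an integer, are regular. If the terms of a finite sum $\sum e_ju^j$ have distinct values under $v$, then by (R2) the sum is its dominant term times an element of $U$. By (R3), a quotient of two such sums has regular absolute value.

*Step 1. A regular derivation on $E$ remains regular on the real closure of $E$.*

The extension of $D$ to the real closure is unique. By Zorn's lemma there is a maximal intermediate field $E_1$ on which it is regular. Put $\Gamma=v(E_1^\times)$ and $O_1=O\cap E_1$.

Suppose that $v(a)\notin p\Gamma$ for some positive $a\in E_1$ and some prime $p$. Put $u=a^{1/p}$. The monomials in $u$ over $E_1$ are regular by (R1). The nonzero terms of any sum $\sum_{0\le j<p}e_ju^j$ have distinct values. By (R4), $D$ is regular on $E_1(u)$, contrary to maximality. Hence $\Gamma$ is divisible.

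Now let $E_2\subset L$ be a finite extension of $E_1$. Since $\Gamma$ is divisible and the residue characteristic is zero, $E_2$ has value group $\Gamma$ and lies in the absolute inertia field of $E_1$ [20, Chapter 5]. For such an extension, [21, Theorems 1.2 and 1.3] show that $O\cap E_2$ is a localization of a ring $O_1[t]$, where $t$ is a root of a monic $h\in O_1[Y]$ and $h'(t)$ is a unit.

Let $h^D$ result from applying $D$ to the coefficients of $h$. By (R2), $Dt=-h^D(t)/h'(t)\in I$. Therefore $D(O\cap E_2)\subset I$, and $E_2^\times=E_1^\times U$. By (R3) and maximality, $E_2=E_1$. So $E_1$ is real closed.

*Step 2. If $E$ is real closed, $|E|=|K|$, $D$ is regular on $E$, and $u\in L\setminus E$, then $D$ has a regular extension to $E(u)$.*

Since $u$ is transcendental over $E$, we may choose $Du\in L$ freely. There are two cases.

*Case A: $v(u-a)\notin v(E^\times)$ for some $a\in E$.* Replace $u$ by $|u-a|$. For $0<e\in E$, the element $u/e$ is regular exactly when, for all $\varphi$ and $m$, the value $u^\dagger$ lies in the interval

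$$J(e)=\begin{cases}[\,e^\dagger-\varphi,\ e^\dagger+\varphi(u/e)^{1/m}\,]&\text{if }e<u,\\ [\,e^\dagger-\varphi(e/u)^{1/m},\ e^\dagger+\varphi\,]&\text{if }e>u.\end{cases}$$

These intervals shrink as $\varphi$ decreases and $m$ increases. To prove the finite intersection property, it therefore suffices to fix $\varphi$ and $m$ and show that any two of them meet.

Let $e_1<e_2$, and apply (2.6) to $e_2/e_1$. If $e_2<u$, both intervals contain $e_2^\dagger$. If $u<e_1$, both contain $e_1^\dagger$. If $e_1<u<e_2$, they meet because

$$-\varphi\le e_2^\dagger-e_1^\dagger\le\varphi(e_2/e_1)^{1/(2m)}\le\varphi(u/e_1)^{1/m}+\varphi(e_2/u)^{1/m}.$$

By saturation we can choose $u^\dagger$ in all the intervals. By (R1), every monomial $eu^j$ is then regular. As $v(E^\times)$ is divisible, the nonzero terms of a polynomial in $u$ have distinct values. Now (R4) applies.

*Case B: $v(u-a)\in v(E^\times)$ for all $a\in E$.* We choose $Du$ so that

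$$D\Big(\frac{u-a}{e}\Big)\in I\quad\text{whenever }a\in E,\ e\in E^\times,\ \frac{u-a}{e}\in O.\tag{2.7}$$

By saturation it suffices to treat finitely many pairs $(a_i,e_i)$. Let $b$ be one of the $a_i$ nearest to $u$. Take $c\in E$ with $v(c)=v(u-b)$, and choose $Du$ so that $D((u-b)/c)=0$. We have

$$\frac{u-a_i}{e_i}=\frac{b-a_i}{e_i}+\frac{c}{e_i}\cdot\frac{u-b}{c}.$$

Both $(b-a_i)/e_i$ and $c/e_i$ lie in $O\cap E$. Hence (R2) gives (2.7) for these pairs.

By (2.7), each $u-a$ lies in $E^\times U$. The same is true of $(u-a)^2+c^2$ for $c\in E^\times$. Indeed, if $e\in E$ has the same value as $\max(|u-a|,|c|)$, then $((u-a)/e)^2+(c/e)^2\in U$. Every monic polynomial over $E$ is a product of such linear and quadratic factors. Thus $E(u)^\times=E^\times U$, and (R3) applies.

*Step 3. Construction of the pre-H-field.*

Using Steps 1 and 2 alternately, adjoin the coordinates of $Dy$, then those of $D^2y$, and so on. The union $E$ is the real closure of $K(y,Dy,D^2y,\dots)$. It is closed under $D$, and $D$ is regular on it.

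Let $g\in E$ with $g>O$. Then $g\ge\ell$ for some $\ell\in K_\infty$. Regularity of $g/\ell$ gives $g^\dagger\ge\ell^\dagger/2>0$. For $f\in O\cap E$, (R2) gives $|Df|\le\ell^\dagger/\log\ell$. Hence $|Df/g^\dagger|\le2/\log\ell\in\mathfrak m$. Every nonzero element of $\mathfrak m\cap E$ has the form $\pm1/g$ with $g>O$, so (2.5) holds. ∎

**LEMMA 2.4.** *If a semialgebraic set $\Omega^*\subset K^n\times K^n$ contains $(y,y')$ for every $y\in K^n$, then it contains the graph of a continuous semialgebraic mapping $K^n\to K^n$.*

PROOF. For $p\in K[Y_1,\dots,Y_n]$ put $\dot p(y,w)=p^\partial(y)+\nabla p(y)^Tw$, where $p^\partial$ results from differentiating the coefficients. For all polynomials $p,q$, all $\varphi\in\Phi$ and all $m\ge1$, consider the conditions

$$p(y)=0\ \Rightarrow\ \dot p(y,w)=0,\tag{2.8}$$

$$p(y)\ge q(y)>0\ \Rightarrow\ -\varphi\le\frac{\dot p(y,w)}{p(y)}-\frac{\dot q(y,w)}{q(y)}\le\varphi\Big(\frac{p(y)}{q(y)}\Big)^{1/m}.\tag{2.9}$$

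Each condition is semialgebraic. For fixed $y\in K^n$, it defines a closed convex set of vectors $w$ that contains $y'$.

We claim that finitely many of these conditions imply $(y,w)\in\Omega^*$. Otherwise saturation gives $(y,w)\in L^{2n}$ that satisfies all of them but violates a quantifier-free formula defining $\Omega^*$. By (2.8), the rule $D(p(y))=\dot p(y,w)$ defines a derivation $K(y)\to L$ with $Dy=w$. By (2.9) it is regular. Lemma 2.3 and (E) then give $\tilde y\in K^n$ with $(\tilde y,\tilde y')\notin\Omega^*$, a contradiction.

So there is a semialgebraic set-valued mapping $W_0$ on $K^n$ with closed convex values, with graph in $\Omega^*$, and with $y'\in W_0(y)$. We make it lower semicontinuous by Glaeser refinement, as in [17]. Let $W_{i+1}(y)$ consist of those $w\in W_i(y)$ such that each neighborhood of $w$ meets $W_i(z)$ for all $z$ sufficiently near $y$. Each $W_i$ is semialgebraic and has closed convex values.

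Differentiation is continuous in the order topology of $K$. Indeed, if $f=\delta^2g$ with $0<\delta\le1$ and $|g|\le1$, then (2.4) gives $|f'|\le3\delta$. By induction, $y'\in W_i(y)$ for all $i$ and $y$.

To see that the refinement stops, note that a semialgebraic set-valued mapping on a nonempty semialgebraic set $B$ is lower semicontinuous outside a subset of smaller dimension. Otherwise we could choose semialgebraically, at each bad point, an element of the value that witnesses the failure. This choice would be continuous on a nonempty relatively open subset of $B$, which is absurd.

Let $B_i$ be the closure of $\{y:W_{i+1}(y)\ne W_i(y)\}$. Then $\dim B_0<n$. On the open complement of $B_i$ we have $W_i=W_{i+1}=W_{i+2}$.

Now let $y\in B_i$ be a point at which the restriction of $W_{i+1}$ to $B_i$ is lower semicontinuous, and let $w\in W_{i+1}(y)$. Each neighborhood of $w$ meets $W_{i+1}(z)$ for all nearby $z\in B_i$. It also does so for all nearby $z\notin B_i$, because there $W_{i+1}(z)=W_i(z)$. So $W_{i+2}(y)=W_{i+1}(y)$. Hence $\dim B_{i+1}<\dim B_i$ as long as $B_i\ne\emptyset$, and $W_n$ is lower semicontinuous.

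The selection theorem of [17] states that, over a real closed field, a lower semicontinuous semialgebraic mapping on a closed set, with nonempty closed convex values, has a continuous semialgebraic selection. Apply it to $W_n$. ∎

**LEMMA 2.5.** *Let $\Omega$ be a law. For every sufficiently large real $\alpha$ there is a continuous field $w_\alpha$ on the sphere $\|x\|=\alpha$ such that $(x,w_\alpha(x))\in\Omega$ at every point of the sphere.*

PROOF. Let $\Omega_K\subset K^{2n}$ be defined by the same formula as $\Omega$. Regarding $\alpha$ as an element of $K$, put

$$\Omega^*=\Omega_K\cup\{(y,w):y^Ty\ne\alpha^2\}.$$

A vector $y\in K^n$ with $y^Ty=\alpha^2$ is the germ of an escape curve, so $(y,y')\in\Omega_K$ by (T). Thus Lemma 2.4 applies to $\Omega^*$. The resulting mapping is defined by a formula with finitely many parameters from $K$. That this formula defines a continuous mapping with graph in $\Omega^*$ is a first-order statement about these parameters and $\alpha$. Apply (T) once more. ∎

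There are uncountably many laws. To impose all of them on one sequence we need a known countability property, whose proof we include.

**LEMMA 2.6.** *Every ultrafilter in the Boolean algebra of semialgebraic subsets of $R^N$ has a countable base.*

PROOF. Let $M$ be an ordered field of finite transcendence degree over $R$. Its natural valuation $v_0$ has residue field $R$. Its value group has finite rational rank, so it is countable.

Suppose that $(b_i)_{i<\omega_1}$ is strictly increasing in $M$. For fixed $i$, the values $v_0(b_j-b_i)$, $j>i$, are nonincreasing, so they are eventually equal to some $\gamma_i$. The $\gamma_i$ are nondecreasing, so they equal some $\gamma$ for all $i\ge i_0$. Take $e>0$ with $v_0(e)=\gamma$. The residues of $(b_i-b_{i_0})/e$, $i\ge i_0$, form a nondecreasing real $\omega_1$-sequence, which must be eventually constant. Then $\gamma_i>\gamma$ for large $i$, a contradiction. Hence every subset of $M$ has countable cofinality and, by symmetry, countable coinitiality.

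An ultrafilter as in the statement consists of the semialgebraic conditions satisfied by some point $(a,b)$ over a real closed extension of $R$, where $a$ has $N-1$ coordinates. By induction, the ultrafilter of $a$ has a countable base.

Apply the preceding result to the real closure $M$ of $R(a)$. It gives countably many intervals containing $b$, with endpoints in $M\cup\{\pm\infty\}$, such that every set semialgebraic over $M$ that contains $b$ contains one of them. If $b\in M$, we use the singleton $\{b\}$. The finite endpoints are values at $a$ of real semialgebraic functions. The inclusion of such an interval in a fiber of a given semialgebraic set is a semialgebraic condition on $a$. So these intervals, combined with the base for $a$, form a countable base for $(a,b)$. ∎

We can now define the new families.

**DEFINITION 2.2.** Let $\theta\in[0,1]$. A pair $(x,w)\in S\times R^n$ with $x\ne0$ is *$\theta$-exceptional* if, for some $\mu>0$,

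$$-F(x)-\mu\big[(1-\theta)x+\theta\|x\|w\big]\in N_S(x).\tag{2.10}$$

A *$\theta$-exceptional family* is a sequence $(x^k,w^k)$ of such pairs that lies eventually in every law. For $\theta=1$ we call it a *dynamic exceptional family*.

By Lemma 2.1(a), such a family has $\|x^k\|\to\infty$, and the bracket in (2.10) equals $x^k+o(\|x^k\|)$. For $\theta=0$, relation (2.10) is exactly Zhao's relation (2.2). For $\theta=1$, the laws constrain the direction of a vector in $-F(x^k)-N_S(x^k)$ itself. The following is our main result.

**THEOREM 2.1.** *Let $S\subset R^n$ be nonempty, closed and convex, and let $F:S\to R^n$ be continuous. Then either* VI$(S,F)$ *has a solution, or both of the following hold for every $\theta\in[0,1]$.*

(a) *Every law $\Omega$ contains a $\theta$-exceptional pair $(x,w)$ with $\|x\|=\alpha$, for every $\alpha\ge\alpha_0$. Here $\alpha_0$ depends only on $S$ and $\Omega$.*

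(b) *There is a $\theta$-exceptional family. In particular, there is a dynamic exceptional family.*

PROOF. Assume that there is no solution, and fix $x^0\in S$.

(a) Intersect $\Omega$ with the law of Lemma 2.1(a) for $\varepsilon=1/2$. Choose $\alpha_0>3\|x^0\|$ so that Lemma 2.5 provides fields $w_\alpha$ for this intersection for all $\alpha\ge\alpha_0$. On the sphere of radius $\alpha$ put

$$d(x)=(1-\theta)x+\theta\alpha\,w_\alpha(x).\tag{2.11}$$

Then $\|d(x)-x\|\le\alpha/2$, and therefore

$$(x-x^0)^Td(x)\ge\tfrac12\alpha^2-\tfrac32\alpha\|x^0\|>0.$$

By Lemma 2.2 there are $x\in S$ with $\|x\|=\alpha$ and $\mu\ge0$ such that $-F(x)-\mu d(x)\in N_S(x)$. Since $x$ is not a solution, $\mu>0$. Thus $(x,w_\alpha(x))$ is the required pair.

(b) Let $\mathcal E$ be the set of all $\theta$-exceptional pairs. It need not be semialgebraic. By (a) and Lemma 2.1, the sets $\mathcal E\cap\Omega$, where $\Omega$ is a law, have the finite intersection property. Let $\mathcal U$ be an ultrafilter on $\mathcal E$ containing them.

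The semialgebraic sets $Z\subset R^{2n}$ with $Z\cap\mathcal E\in\mathcal U$ form an ultrafilter that contains every law. By Lemma 2.6 it has a base $Z_1\supset Z_2\supset\cdots$. Choose $(x^k,w^k)\in Z_k\cap\mathcal E$. Every law contains some $Z_k$, and hence a tail of this sequence. ∎

The case $\theta=0$, $\Omega=R^{2n}$ of (a) is the known alternative. In that case $d(x)=x$, and the choice $x^0=P_S(0)$ in Lemma 2.2 allows every $\alpha>\operatorname{dist}(0,S)$. This recovers [3, Theorem 2.1].

The case $\theta=1$ is tied to (2.3). If $(x,w)$ is $1$-exceptional and $w\perp N_S(x)$, then (2.10) splits $-F(x)$ into orthogonal parts lying in the mutually polar cones $T_S(x)$ and $N_S(x)$. By Moreau's decomposition,

$$\Pi(x,F(x))=\mu\|x\|w.\tag{2.12}$$

**COROLLARY 2.1.** *Let $S$ be semialgebraic and $F$ continuous, and suppose that* VI$(S,F)$ *has no solution. Let $Z\subset R^{2n}$ be any semialgebraic set containing the graph of $F$. Then there is an escape curve $\xi$ in $S$ such that, for every large $\alpha$,*

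$$\Pi(\xi(\alpha),z)=c\,\xi'(\alpha)\quad\text{for some }c>0\text{ and some }z\text{ with }(\xi(\alpha),z)\in Z.$$

PROOF. Let $Y$ be the set of $(x,w)\in S\times R^n$ such that $\Pi(x,z)=cw$ for some $c>0$ and some $z$ with $(x,z)\in Z$. This set is semialgebraic. By Lemma 2.1(c) and (2.12), it contains a tail of the dynamic exceptional family. So the complement of $Y$ is not a law. Hence, for some escape curve, $(\xi,\xi')$ lies in $Y$ for arbitrarily large $\alpha$, and therefore for all large $\alpha$. ∎

**COROLLARY 2.2.** *Let $S$ and the continuous mapping $F$ be semialgebraic. Then either* VI$(S,F)$ *has a solution, or* (2.3) *has a $C^1$ trajectory $x:[0,T)\to S$, with $T\le\infty$, which traces an escape curve and whose norm increases strictly to infinity.*

PROOF. Apply Corollary 2.1 with $Z$ equal to the graph of $F$. Since $\xi^T\xi'=\alpha$, the positive factor is $c(\alpha)=\xi^T\Pi(\xi,F(\xi))/\|\xi\|$. This is a semialgebraic function of $\xi(\alpha)$. Such a function is continuous on each set of a finite semialgebraic partition, and $\xi$ eventually stays in one of these sets. So $c$ is continuous on some interval $[a,\infty)$. The change of time $t=\int_a^\alpha d\beta/c(\beta)$ turns $\xi$ into the required trajectory. ∎

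The example in [12] shows that Corollary 2.2 fails for general smooth $F$, even when $S=R^3$. Thus the sequence in Theorem 2.1(b) cannot in general be replaced by a trajectory.

## 3. NONEXISTENCE OF DYNAMIC EXCEPTIONAL FAMILY

By Theorem 2.1, any condition that excludes dynamic exceptional families guarantees a solution. In our first condition the gauge may depend on the sequence. It need not be convex or globally defined, and different gauges need not be compatible.

**PROPOSITION 3.1.** *Let $F$ be continuous. Suppose that for every sequence $x^k\in S$ with $\|x^k\|\to\infty$ there is a gauge $V$ such that, for infinitely many $k$, we have $V(x^k)\ge\|x^k\|$ together with one of the following:*

(c₁) *$\nabla V(x^k)^TF(x^k)\ge0$ and $-\nabla V(x^k)\in T_S(x^k)$;*

(c₂) *$S$ is semialgebraic and $\nabla V(x^k)^T\Pi(x^k,F(x^k))\le0$.*

*Then* VI$(S,F)$ *has no dynamic exceptional family, and hence has a solution.*

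PROOF. Suppose that $(x^k,w^k)$ is such a family, and take the gauge associated with $(x^k)$. Write $\mu_k\|x^k\|w^k=-F(x^k)-\nu^k$ with $\nu^k\in N_S(x^k)$. Condition (c₁) gives $\nabla V(x^k)^Tw^k\le0$. For large $k$, condition (c₂) gives the same inequality, by Lemma 2.1(c) and (2.12). So the law of Lemma 2.1(b) fails infinitely often, a contradiction. ∎

The single gauge $V(x)=\|x-x^0\|^2$, with $x^0\in S$, gives the existence conditions of [3, Propositions 3.2 and 3.4]. It also shows that the new alternative is exclusive in the setting of [3, Corollary 3.4].

**COROLLARY 3.1.** *If $F$ is continuous and pseudo-monotone, then* VI$(S,F)$ *has a solution if and only if it has no dynamic exceptional family.*

PROOF. If $x^*$ is a solution, pseudo-monotonicity gives $(x-x^*)^TF(x)\ge0$ on $S$. So (c₁) holds with $V(x)=\|x-x^*\|^2$. The converse is Theorem 2.1. ∎

The next example has radial exceptional families about every base point, yet satisfies Proposition 3.1.

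**EXAMPLE 3.1.** Let $S=R^2$. Put $u=x_1$, $z=x_2-x_1^2$ and $H=u^2+z^2$. Define $F$ by requiring that the system $\dot x=-F(x)$ read

$$\dot u=u\sin H+z,\qquad \dot z=z\sin H-u.$$

For a base point $p$, the radial relation $-F(x)=\mu(x-p)$ becomes

$$\dot u=\mu(u-p_1),\qquad \dot z=\mu(z-u^2+2p_1u-p_2).\tag{3.1}$$

Consider the arc of the circle $\|x\|=\alpha$ on which $u>0$ and $z=su^2$ with $1/2\le s\le2$. As $\alpha\to\infty$, we have uniformly on this arc $u\to\infty$, $\dot u=su^2+O(u)$ and

$$\dot u\,(z-u^2+2p_1u-p_2)-\dot z\,(u-p_1)=s(s-1)u^4+O(u^3).$$

This determinant changes sign on the arc, while $\dot u$ and $u-p_1$ are positive. So (3.1) has a solution with $\mu>0$ on every circle of radius $\alpha\ge\alpha_1(p)$.

To obtain (2.2) for all $\alpha>0$, redefine $F$ in a small neighborhood of the segment $[-\alpha_1(0),0]\times\{0\}$ so that $F(x)=-x$ on the segment. This does not affect what follows. The curves $H=j\pi$ are closed orbits for all large integers $j$. Hence there is also no guiding function in the sense of [22], that is, no function whose derivative along the field is strictly of one sign near infinity.

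Now let $\|x^k\|\to\infty$. Then $H\to\infty$, and $\|x\|\le3H$ whenever $H\ge1$. Along a subsequence, $(u,z)/\sqrt H$ tends to a unit vector $(e_1,e_2)$. Put

$$l=(e_1-2e_2)u+(e_2+2e_1)z.$$

Along that subsequence, $l/\sqrt H\to1$ and $\dot l/\sqrt H=\sin H-2+o(1)$. So the polynomial $V=l^3$ eventually satisfies $V\ge\|x\|$ and (c₁). Proposition 3.1 therefore gives a solution for every continuous mapping that agrees with $F$ outside a compact set.

For semialgebraic data no gauge has to be found.

**PROPOSITION 3.2.** *Let $S$ and the continuous mapping $F$ be semialgebraic. Suppose that no trajectory of* (2.3) *tends to infinity in forward time along an escape curve. Then* VI$(S,F)$ *has no dynamic exceptional family, and hence has a solution. If the solution set is bounded, then $\Psi$ has degree one on all large balls.*

PROOF. The set $\mathcal E$ of $1$-exceptional pairs is now semialgebraic. Suppose that $(\xi,\xi')$ lies eventually in $\mathcal E$ for some escape curve. Then Lemma 2.1(c), (2.12) and the change of time in Corollary 2.2 produce a trajectory of the excluded kind. So the complement of $\mathcal E$ is a law, which proves the first assertion.

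For this law, form the field (2.11) with $\theta=1$. If the solution set is bounded, the hypothesis of Lemma 2.2 holds on every large sphere. ∎

**COROLLARY 3.2.** *Let $X$ be a polynomial vector field on $R^n$ whose forward orbits are all bounded. Then $X$ has a zero. If it has finitely many zeros, the sum of their indices is $(-1)^n$.*

PROOF. Apply Proposition 3.2 with $S=R^n$ and $F=\Psi=-X$. ∎

Cima and Llibre [13] proved this index formula for generic bounded polynomial fields.

## 4. CONCLUSION

For a continuous mapping on a nonempty closed convex subset of $R^n$, the absence of a solution forces more than a radial exceptional family. It forces a family whose directions obey every semialgebraic law of non-oscillating escape, and an escaping trajectory when the data are semialgebraic. The resulting existence conditions apply to problems that have radial exceptional families about every base point. The proof is finite-dimensional, and it gives no explicit bound for the radius $\alpha_0$ in Theorem 2.1.
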